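# Tight Error Bounds and Optimal Routing for Stream Learning Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A source splits a stream of i.i.d. data among computation nodes, which minimize a convex, possibly non-smooth, expected loss by local stochastic gradient descent (local SGD). Fu and Modiano bounded the error of such a system from above in terms of its routing policy, and chose the policy by minimizing that bound.**

**We determine the worst-case error itself, up to absolute constants. For their step sizes, we sharpen the upper bound and prove a matching lower bound for every static policy. We then show that those step sizes can be suboptimal by an unbounded factor, and find the best error over all step sizes. It is attained by lengthening the last local step of each round. The matching lower bound holds even if the routing, the step sizes and the output weights are chosen after seeing the data. Finally, we give an order-optimal policy for deterministic arrivals, and an online policy that is within a constant factor of a clairvoyant one on every arrival sequence.**

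## I. Introduction

In a stream learning system, each data point goes to one computation node, yields one gradient, and is discarded. The source can therefore spend its data on many rounds with few nodes or on few rounds with many nodes.

Fu and Modiano [1] formalized this choice for local SGD with $C$ local steps per round. Let $D$ bound the diameter of the domain, $G$ the gradients of the objective, $G_1$ the sample gradients, and $\sigma^2$ their variance. The main theorem of [1] states that, with step sizes $\alpha/\sqrt i$, the error after $T$ time slots is at most

$$\frac{2D^2/\alpha+2\alpha CGG_1+\alpha G^2/2+\alpha\sigma^2\gamma/2}{\sqrt{a_1T}}+O\Big(\frac1T\Big).\tag{1}$$

Here $a_1$ is the largest rate sent to a node, and $\gamma$ is the mean inverse number of participants in a round. This bound was known to be tight only in $T$. Routing acts on the other factors, so a policy that minimizes (1) need not minimize the error.

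We show that the worst-case error is governed by

$$H=CG^2+\sqrt C\,G\sigma,\qquad \phi(n)=\frac{C}{H+\sigma^2/n}+\frac1{G^2+\sigma^2/n}.\tag{2}$$

Our contributions are the following.

- For step sizes $\alpha/\sqrt i$, the worst-case error of every static policy has order $(D^2/\alpha+\alpha H+\alpha\sigma^2\gamma)/\sqrt{a_1T}$ (Theorem 1). No bound $G_1$ is needed.
- If the rounds have $n_1,n_2,\dots$ participants, the best worst-case error over all step sizes has order $\min\{GD,\,D/\sqrt{\sum_r\phi(n_r)}\}$ (Theorem 2). This holds for every horizon and for dynamic policies.
- With tuned step sizes, loading as few nodes as possible is order-optimal at every noise level (Theorem 3).
- For unknown arrivals, a policy with two virtual queues is order-optimal at every finite time, up to a delay of one round (Theorem 4). The Priority-K guarantee in [1] concerns long-run routing rates and does not bound the error.

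Most sharp results on local SGD assume smoothness. Woodworth et al. [3] and Glasgow et al. [4] determined its rate for smooth objectives and a constant step size. Woodworth et al. [5] determined the smooth min-max rate over all algorithms, up to logarithms. Fradin et al. [6] vary the local step size within a round, but their steps decrease, their objectives are smooth, and they add a server step size. Patel et al. [7] study Lipschitz losses against an online adversary. We know of no earlier tight bound for non-smooth local SGD over all step sizes. Our lower bounds concern local SGD with plain averaging, and do not apply to all distributed algorithms.

Section II fixes the model and Section III proves the error bounds. Sections IV and V treat deterministic and stochastic arrivals, and Section VI concludes.

## II. Model and Problem Formulation

### A. Learning Task

The task is to minimize $F(w)=\mathbb E_{x\sim\mathcal D}[f(w,x)]$ over a set $\mathcal W$ in a Euclidean space of any finite dimension, from a given starting point in $\mathcal W$. Let $w^*$ be a minimizer and $F^*=F(w^*)$. We fix a measurable choice of subgradient $\nabla f(w,x)$ and put $\nabla F(w)=\mathbb E[\nabla f(w,x)]$.

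**Assumption 1.** *The set $\mathcal W$ is closed and convex, with diameter at most $D$. Each $f(\cdot,x)$ is convex.*

**Assumption 2.** *For all $w$, $\|\nabla F(w)\|\le G$ and $\mathbb E\|\nabla f(w,x)-\nabla F(w)\|^2\le\sigma^2$.*

For $D,G>0$ and $\sigma\ge0$, let $\mathcal P$ be the class of these problems. The gradient bounds are written over $\mathcal W$ in [1]. We impose them everywhere because local iterates leave $\mathcal W$ between projections.

Our hard problems satisfy $\|\nabla f\|\le G+\sigma$. Building them with $G/2$ and $\sigma/2$ shows that the lower bounds persist, up to constants, under any additional bound $G_1\ge\max\{G,\sigma\}$.

### B. Stream Learning System

*1) Algorithm:* There are $M$ nodes, and $C\ge2$. Round $r$ has $n_r\ge1$ participants and consists of the iterations $J_r=\{(r-1)C+1,\dots,rC\}$. The participants start the round at a common point of $\mathcal W$. In iteration $i$, participant $m$ takes a fresh data point and moves from $w_i^{(m)}$ to

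$$w_i^{(m)}-\eta_i\nabla f(w_i^{(m)},x_i^{(m)}).$$

The step size $\eta_i\ge0$ is common to all nodes. After $C$ steps, the results are averaged and projected onto $\mathcal W$, which gives the next starting point. We write $\hat w_i$ for the mean of the $w_i^{(m)}$, and $n(i)=n_r$ for $i\in J_r$.

*2) Network:* A node processes at most $\mu$ points per slot, so a round lasts at least $\tau=C/\mu$. Rounds do not overlap, and a round uses only points generated by the time it starts. The source may hold points in its buffer. By time $T$, a routing policy has completed $R$ rounds and $I=CR$ iterations. Except in Theorem 2(b), routing does not depend on the values of the data, and we treat $n_1,n_2,\dots$ as fixed.

In a deterministic system, the source generates $\lambda\le M\mu$ points per slot. A *static policy* has rates $\mu\ge a_1\ge\dots\ge a_M\ge a_{M+1}=0$ that sum to $\lambda$. We take the participation pattern used in [1] as part of its definition:

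- $I=a_1T+O(1)$;
- among the first $r$ rounds, $r(a_m-a_{m+1})/a_1+O(1)$ have exactly $m$ participants.

The source can enforce this pattern by releasing batches of $C$ points simultaneously. It implies

$$\sum_{j\le r}\frac1{n_j}=\gamma r+O(1),\qquad \gamma=\sum_{m=1}^M\frac{a_m-a_{m+1}}{a_1m}.\tag{3}$$

### C. Performance Metric

**Definition 1 (Optimization Error).** *For weights $p_i>0$, the output is*
$$\bar w=\Pi_{\mathcal W}\Big[\sum_{i\le I}p_i\hat w_i\Big/\sum_{i\le I}p_i\Big].$$
*Its error is $\mathbb E[F(\bar w)-F^*]$. The worst-case error is the supremum of the error over $\mathcal P$.*

The metric of [1] is the case $p_i=1$.

## III. Influence of Routing Policies

### A. Intuition – The Value of a Round

With step size $\eta$, a node travels about $\eta(CG+\sqrt C\sigma)$ during a round, because mean gradients add linearly and noise adds in squares. Evaluating gradients this far from the synchronized point costs about $\eta H$ in the objective. The averaged noise of $n$ nodes costs a further $\eta\sigma^2/n$. These costs explain the first term of $\phi(n)$.

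The last step of a round is different. The nodes average before they evaluate another gradient, so this step pays only the mini-batch cost $\eta(G^2+\sigma^2/n)$. It can therefore be much longer than the others, which explains the second term. We will see that no other choice of step sizes gains more than a constant factor.

### B. Tight Bounds on Optimization Error

**Theorem 1.** *Fix a static policy and $\alpha>0$. Let $\mathcal E_T$ be the worst-case error with $\eta_i=\alpha/\sqrt i$ and $p_i=1$, and put*
$$U=\frac{D^2/\alpha+\alpha H+\alpha\sigma^2\gamma}{\sqrt{a_1T}}.$$
*For all sufficiently large $T$,*
$$U/1600\ \le\ \mathcal E_T\ \le\ 3U+O(1/T).$$

The threshold on $T$ and the constant in $O(1/T)$ depend only on $D,G,\sigma,C,\alpha$ and the policy.

For a general policy, let $\Lambda_r=\sum_{j\le r}\phi(n_j)$. For $i\in J_r$, define

$$p_i=\frac1{H+\sigma^2/n_r}+\frac{\mathbf 1\{i=rC\}}{G^2+\sigma^2/n_r},\qquad \eta_i=\frac{D\,p_i}{4\sqrt{\Lambda_r}}.\tag{4}$$

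This rule uses neither the horizon nor future participation.

**Theorem 2.** *(a) For every $R\ge1$, every $n_1,\dots,n_R$ and every problem in $\mathcal P$, rule (4) gives*
$$\mathbb E[F(\bar w)-F^*]\le4\min\{GD,\ D/\sqrt{\Lambda_R}\}.$$

*(b) For every $\Lambda>0$, $N\ge1$ and $\delta\in(0,1)$, there is a problem in $\mathcal P$ for which the following holds with probability at least $1-\delta$ over the first $N$ data points. Take any routing of these points with $\Lambda_R\le\Lambda$ and any step sizes $\eta_i\ge0$. If $w$ is the projection onto $\mathcal W$ of any affine combination of the resulting iterates, then*
$$F(w)-F^*\ge\frac1{288}\min\{GD,\ D/\sqrt\Lambda\}.$$

**Remark:** (i) When $G_1$ is finite, we may take $G,\sigma\le G_1$, so $H\le2CGG_1$. Thus Theorem 1 is never worse than (1) by more than a constant. For $\sigma\ge\sqrt CG$, the ratio $CGG_1/H$ is at least $\sqrt C\,G_1/(2\sigma)$.

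(ii) Suppose all $n_r\ge\sigma^2/G^2$. Rule (4) then has error $O(GD/\sqrt R)$. By Theorem 1, every fixed $\alpha$ gives worst-case error of order at least
$$\frac{GD}{\sqrt R}\Big(1+\frac{\sigma}{\sqrt CG}\Big)^{1/2}$$
for large $T$. The gain is unbounded as the noise grows.

(iii) Mini-batch SGD [8], which evaluates all $Cn$ gradients of a round at one point, has per-round value $C/(CG^2+\sigma^2/n)\ge\phi(n)/2$. Theorem 2 shows that no tuning lets local SGD beat this baseline on $\mathcal P$ by more than a constant, and it quantifies the gap.

### C. Proofs of the Upper Bounds

We track the averaged iterate, as in Stich [2]. Let $\Delta_i=\mathbb E\|\hat w_i-w^*\|^2$ and

$$b_i=G\sum_j\eta_j+\sigma\Big(\sum_j\eta_j^2\Big)^{1/2},$$

where $j$ ranges over the iterations that precede $i$ in its own round.

**Lemma 1.** *Let $\eta_i=\alpha_ip_i$ with deterministic $\alpha_i,p_i>0$. Then $\Delta_i\le2D^2+2b_i^2$, and*
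$$\Big(\sum_{i\le I}p_i\Big)\mathbb E[F(\bar w)-F^*]\le\sum_{i\le I}\frac{\Delta_i-\Delta_{i+1}}{2\alpha_i}+\sum_{i\le I}p_i\Big[\frac{\eta_i}2\Big(G^2+\frac{\sigma^2}{n(i)}\Big)+2Gb_i\Big].\tag{5}$$

*Proof.* Let $w^\circ\in\mathcal W$ be the start of the round containing $i$. The gradient noises are martingale differences, so Minkowski's inequality gives $\mathbb E\|w_i^{(m)}-w^\circ\|^2\le b_i^2$. By convexity, the same bound holds for $\hat w_i$. This proves the bound on $\Delta_i$, and shows that $\mathbb E\,\mathrm{dist}(\hat w_i,\mathcal W)\le b_i$.

Write $\mathrm{avg}$ for the mean over participants. A mean minimizes the mean squared distance, so $\mathbb E\,\mathrm{avg}\|w_i^{(m)}-\hat w_i\|\le b_i$. With $g_m=\nabla F(w_i^{(m)})$, convexity gives

$$\begin{aligned}\langle\mathrm{avg}\,g_m,\hat w_i-w^*\rangle&=\mathrm{avg}\langle g_m,w_i^{(m)}-w^*\rangle-\mathrm{avg}\langle g_m,w_i^{(m)}-\hat w_i\rangle\\&\ge F(\hat w_i)-F^*-G\,\mathrm{avg}\|w_i^{(m)}-\hat w_i\|.\end{aligned}$$

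The noises of different nodes are conditionally independent, and projection does not increase the distance to $w^*$. Hence

$$\Delta_{i+1}\le\Delta_i-2\eta_i\big(\mathbb E[F(\hat w_i)-F^*]-Gb_i\big)+\eta_i^2\big(G^2+\sigma^2/n(i)\big).$$

Divide by $2\alpha_i$ and sum over $i$. Finally, $F(\Pi_{\mathcal W}w)\le F(w)+G\,\mathrm{dist}(w,\mathcal W)$, and the right side is convex in $w$. Jensen's inequality therefore adds one more term $p_iGb_i$ for each $i$, which gives (5). ∎

*Proof of the upper bound in Theorem 1.* Take $p_i=1$ and $\alpha_i=\eta_i$. Since $b_i^2=O(1/i)$, summation by parts bounds the first sum in (5) by
$$\sum_{i\le I}\Delta_i\frac{\sqrt i-\sqrt{i-1}}{2\alpha}\le\frac{D^2\sqrt I}\alpha+O(1).$$
By (3) and summation by parts,
$$\sum_{i\le I}\frac{\eta_i}2\Big(G^2+\frac{\sigma^2}{n(i)}\Big)=\alpha\sqrt I\,(G^2+\sigma^2\gamma)+O(1).$$
In round $r$,
$$\sum_{i\in J_r}2Gb_i\le C\eta_{(r-1)C+1}\Big((C-1)G^2+\tfrac43\sqrt CG\sigma\Big).$$
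Also $\sum_{r\le R}C\eta_{(r-1)C+1}\le2\alpha\sqrt I+C\alpha$. The right side of (5) is thus at most $\sqrt I\,(D^2/\alpha+3\alpha H+\alpha\sigma^2\gamma)+O(1)$. Divide by $I=a_1T+O(1)$. ∎

*Proof of Theorem 2(a).* Here $\alpha_i=D/(4\sqrt{\Lambda_r})$ is constant within round $r$ and decreases across rounds. Since $\Delta_i\le D^2$ at the start of each round, the first sum in (5) is at most $D^2/(2\alpha_I)=2D\sqrt{\Lambda_R}$.

The last step of a round never enters $b_i$, so $Gb_i\le\alpha_iH/(H+\sigma^2/n_r)\le\alpha_i$. Also $p_i\le2/(G^2+\sigma^2/n_r)$. The bracket in (5) is therefore at most $3\alpha_i$. The weights of round $r$ sum to $\phi(n_r)$, so the second sum is at most
$$\frac{3D}4\sum_{r\le R}\frac{\Lambda_r-\Lambda_{r-1}}{\sqrt{\Lambda_r}}\le\frac32D\sqrt{\Lambda_R}.$$
Divide by $\sum_ip_i=\Lambda_R$. The bound $GD$ holds because $\bar w\in\mathcal W$. ∎

### D. Proofs of the Lower Bounds

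The hard problem is a narrow cone. Near its axis, the gradient leads slowly toward the optimum, and farther out it leads away. The shape is reminiscent of Wolfe's example for steepest descent [9]. That local noise can bias the averaged iterate is the mechanism of [3], [4]. We also use the classical device of a coordinate that no observed gradient reveals [10].

Let $g=G/3$, $\rho=2D/3$ and $0<\theta\le1/8$. Write $w=(y,z,q,h)$, with scalars $y,q,h$ and $z=(z_0,\dots,z_d)$. Define

$$\mathcal W=\{\|z\|\le\theta y,\ \ y\le\rho,\ \ q=0,\ \ 0\le h\le\rho\},$$
$$F_A=g\big(|z_0|+\theta y/2\big),\qquad F_B=g\big(2\|z\|+q-2\theta y\big),$$
$$F=\max\{F_A,\ F_B,\ g\theta h/8\}-2gq,\qquad f(w,x)=F(w)+\langle x,z\rangle.\tag{6}$$

The data point $x$ is uniform on $\{\pm\sigma\mathbf e_1,\dots,\pm\sigma\mathbf e_d\}$, so $z_0$ carries no noise. The starting point has $y=h=\rho$, $z=0$ and $q=0$. Subgradients come from the first maximal piece, with the conventions $\mathrm{sgn}(0)=1$ and $z/\|z\|=0$ at $z=0$.

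The subgradients of $F$ have norm at most $3g=G$, and the diameter of $\mathcal W$ is at most $\rho\sqrt{2+4\theta^2}\le D$. Thus the problem is in $\mathcal P$. On $\mathcal W$ we have $F\ge g\theta h/8\ge0$, so $F^*=F(0)=0$.

Let $\mathcal O$ be the event that the first $N$ data points are pairwise orthogonal. It has probability at least $1-N^2/(2d)$, which exceeds $1-\delta$ for large $d$. *From now on we argue deterministically on $\mathcal O$.*

Consider the *reduced run*, which uses the same data, routing and step sizes but omits the piece $g\theta h/8$. Each $z$-vector lies in the span of $\mathbf e_0$ and the data already used, since projection only rescales $z$. Fresh data are therefore orthogonal to all current $z$-vectors and to the $z$-parts of their mean gradients.

By induction, the participants of a round share the same values of $y$, $z_0$, $q$ and $\|z\|$ at each iteration. They consequently use the same piece. Call the iteration an A-step or a B-step accordingly. With $\hat z$ the mean of their $z$-vectors, define the potential

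$$\Phi=y+\theta\|\hat z\|.$$

**Lemma 2.** *Suppose a round of the reduced run has $n$ participants and starts with potential $\Phi_0>0$.*

*(a) If $S$ is the sum of the step sizes of this round that precede some A-step, then $S(g+\sigma/\sqrt C)\le10\theta\Phi_0$.*

*(b) Throughout the round, up to the projection, $\Phi\ge\Phi_0\big(1-17\theta^2G^2\phi(n)\big)$.*

*Proof.* (a) Consider one node just before the A-step. From $F_A\ge F_B$ we get
$$\|z\|+q\le\tfrac52\theta y.\tag{7}$$
A step of size $\eta$ raises $q$ by at least $g\eta$ and raises $y$ by at most $2g\theta\eta$. Hence $q\ge gS$ and $y\le\Phi_0+2g\theta S$.

The node's accumulated noise is orthogonal to its starting vector and has norm $\sigma(\sum_j\eta_j^2)^{1/2}\ge\sigma S/\sqrt C$. The mean gradients have moved $z$ by at most $2gS$. So
$$\|z\|\ge S(\sigma/\sqrt C-2g).\tag{8}$$
Together, these bounds give
$$S(g+\sigma/\sqrt C)\le\|z\|+3q\le\tfrac{15}2\theta y\le\tfrac{15}2\theta\Phi_0+15\theta^2gS.$$
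Since $15\theta^2<1/4$, part (a) follows. It also follows that $y\le(1+20\theta^2)\Phi_0$. By (7), just before every A-step,
$$\|\hat z\|\le\|z\|\le\tfrac{10}3\theta\Phi_0.\tag{9}$$

(b) A B-step of size $\eta$ raises $y$ by $2g\theta\eta$. It lowers $\|\hat z\|$ by at most $2g\eta$, because orthogonal noise cannot decrease a norm. Thus B-steps never decrease $\Phi$.

Consider an A-step of size $\eta$. Let $u$ and $u_+$ be the values of $\|\hat z\|$ before and after it, and put $V=g^2+\sigma^2/n$. The mean of the $n$ fresh data points has squared norm $\sigma^2/n$. Therefore
$$u_+^2=u^2-2g\eta|z_0|+V\eta^2\ge u^2-2g\eta u+V\eta^2.$$
The loss of potential is $\ell=\theta(u+g\eta/2-u_+)$. Since $u_+\ge u-g\eta$,
$$\ell\le\tfrac32\theta g\eta.\tag{10}$$
For a bound that does not involve $\eta$, note that
$$(u+g\eta/2)^2-u_+^2\le3gu\eta-\tfrac34V\eta^2\le3g^2u^2/V.$$
If $\ell>0$, this forces $u>0$, and we may divide by $u+g\eta/2+u_+\ge u$. With (9), in all cases,
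$$\ell\le3\theta ug^2/V\le10\theta^2\Phi_0\,g^2/V.\tag{11}$$

By (11), the last A-step of the round loses at most $10\theta^2\Phi_0G^2/(G^2+\sigma^2/n)$. Let $L$ be the sum of the positive losses of all earlier A-steps. By (10) and part (a),
$$L\le15\theta^2\Phi_0\frac g{g+\sigma/\sqrt C}\le15\theta^2\Phi_0\frac{CG^2}H.$$
By (11), we also have $L\sigma^2/n\le\frac{10}9\theta^2\Phi_0CG^2$. Adding gives $L(H+\sigma^2/n)\le17\theta^2\Phi_0CG^2$. The total loss is thus at most $17\theta^2\Phi_0G^2\phi(n)$. ∎

**Lemma 3.** *Projection onto $\mathcal W$ maps a point of potential $\Phi$ to a point of potential at least $\min\{\Phi,\rho\}$. It maps a point with $y\ge\rho$ to a point with $y=\rho$.*

*Proof.* Suppose $(y,z)$ is mapped to $(y',z')$. Both claims are clear if $y'=\rho$. Otherwise, $(1,v)$ is a feasible direction at $(y',z')$ whenever $\|v\|\le\theta$. The optimality condition of the projection gives $y+\langle v,z\rangle\le y'+\langle v,z'\rangle$. Maximizing over $v$ proves the first claim. Taking $v=0$ gives $y\le y'<\rho$, which proves the second. ∎

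**Lemma 4.** *If $\Phi>\rho/2$ throughout the reduced run, then every output allowed in Theorem 2(b) satisfies $F(w)-F^*\ge g\theta\rho/8$.*

*Proof.* At every query point of the reduced run, $q\ge0$ and $\|z\|\ge\|\hat z\|$. Hence
$$\max\{F_A,F_B\}\ge\tfrac9{10}F_A+\tfrac1{10}F_B\ge g\Big(\frac{\theta y}4+\frac{\|z\|}5\Big)\ge\frac{g\theta\Phi}4>\frac{g\theta\rho}8.$$
By induction, the true run never uses the third piece and coincides with the reduced run. All its iterates have $h=\rho$. Affine combinations and projection preserve this value, and $F\ge g\theta h/8$ on $\mathcal W$. ∎

*Proof of Theorem 2(b).* Take $\theta=\frac18\min\{1,1/(G\sqrt\Lambda)\}$. By Lemmas 2 and 3, throughout the reduced run,
$$\Phi\ge\rho\prod_{r\le R}\big(1-17\theta^2G^2\phi(n_r)\big)\ge\rho\Big(1-\frac{17}{64}\Big)>\frac\rho2.$$
Lemma 4 gives an error of at least $\theta GD/36$, as claimed. ∎

*Proof of the lower bound in Theorem 1.* We give one problem for each term of $U$. We work on $\mathcal O$, whose probability can be made arbitrarily close to one. Put $s_r=\sum_{i\in J_r}\eta_i$.

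*The term $\alpha H$.* Use (6) with $\theta=\eta_IC(g+\sigma/\sqrt C)/(21\rho)$, which is at most $1/9$ for large $T$. We show by induction that every round starts with $y=\rho$.

Such a round has $\rho\le\Phi_0\le(1+\theta^2)\rho$. Since $G^2\phi\le2$, Lemma 2(b) keeps $\Phi>\rho/2$ during the round. A step with at least $C/2$ predecessors in the round has
$$S(g+\sigma/\sqrt C)\ge10.5\,\theta\rho>10\theta\Phi_0.$$
By Lemma 2(a), the last $\lfloor C/2\rfloor$ steps are B-steps. They carry at least a fifth of $s_r$, because
$$s_r\le\eta_{rC}\sum_{j=1}^C\sqrt{C/j}\le(2C-\sqrt C)\eta_{rC}\le5\lfloor C/2\rfloor\eta_{rC}.$$
The net change of $y$ is then at least $g\theta s_r(2\cdot\frac15-\frac12\cdot\frac45)=0$, and Lemma 3 completes the induction. By Lemma 4, the error is at least
$$\frac{\eta_I(Cg^2+\sqrt Cg\sigma)}{168}\ge\frac{\alpha H}{1512\sqrt I}.$$

*The term $D^2/\alpha$.* Let $\mathcal W$ be the ball of radius $\rho_0=D/2$ about the origin in the variables $(y,z)$. Let $f=-\beta y+\langle x,z\rangle$, with the same data as before, and start at $y=0$, $z=\rho_0\mathbf e_0$. Our choices of $\beta$ satisfy $\beta\le G$ for large $T$.

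All iterates have $y\ge0$, and projection does not increase $y$. So the error is at least $\beta\rho_0/2$ whenever the time average of $y$ is at most $\rho_0/2$. For $\beta=\rho_0/(4\alpha\sqrt I)$, we always have $y\le2\alpha\beta\sqrt I=\rho_0/2$. The error is at least $D^2/(32\alpha\sqrt I)$.

*The term $\alpha\sigma^2\gamma$.* Assume $\sigma>0$. Use the same ball with
$$\kappa=\alpha^2\sigma^2\gamma/\rho_0^2,\qquad\beta=\kappa\rho_0/(20\alpha\sqrt I).$$
Let $y_r$ be the value of $y$ after round $r$, and let $v_r=\sigma^2\sum_{i\in J_r}\eta_i^2/(n_r\rho_0^2)$. By induction, every round starts on the sphere and has squared norm at least $\rho_0^2(1+v_r)$ before projection. Thus
$$y_r\le(y_{r-1}+\beta s_r)/\sqrt{1+v_r}.$$

Unroll this recursion back to $r'=\lfloor re^{-4/\kappa}\rfloor$. As $r\to\infty$, we have $v_r\to0$, and (3) gives $\sum_{r'<j\le r}v_j\to4$. Also $\sum_{r'<j\le r}s_j\le(4\alpha/\kappa+o(1))\sqrt{Cr}$. Hence there is an $r_0$, independent of $T$, such that for $r_0\le r\le R$,
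$$y_r\le\rho_0\big(e^{-2}+\tfrac15+o(1)\big)\le0.4\rho_0.$$
Within a round, $y$ rises by at most $\beta C\alpha$, which tends to zero. The time average of $y$ is therefore at most $\rho_0/2$ for large $T$. The error is at least $\alpha\sigma^2\gamma/(40\sqrt I)$.

The largest of the three bounds is at least $(D^2/\alpha+\alpha H+\alpha\sigma^2\gamma)/(1584\sqrt I)$, which exceeds $U/1600$ for large $T$. ∎

### E. Unconstrained Tasks

The same argument settles the common variant of local SGD that has no projection.

**Corollary 1.** *Let $\mathcal W$ be the whole space, with the starting point within distance $D$ of a minimizer. For given $n_1,\dots,n_R$, the best worst-case error over step sizes and output weights is*
$$\Theta\big(\min\{GD,\ D/\sqrt{\Lambda_R}\}\big)\quad\text{if }\sigma\ge2\sqrt CG,$$
$$\Theta\big(\min\{GD,\ (G+\sigma)D/\sqrt I\}\big)\quad\text{otherwise.}$$

*Proof.* Zero step sizes give $GD$. Rule (4), with $\Lambda_R$ in place of $\Lambda_r$, gives $4D/\sqrt{\Lambda_R}$, since the first sum in (5) then telescopes using only $\Delta_1\le D^2$. As observed in [3], the one-node analysis also applies. Indeed, each local step changes $\mathbb E\|w^{(m)}-w^*\|^2$ by at most $-2\eta\,\mathbb E[F(w^{(m)})-F^*]+\eta^2(G^2+\sigma^2)$, and averaging does not increase the mean squared distance. A tuned constant step size then gives $D\sqrt{(G^2+\sigma^2)/I}$.

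For the lower bounds, delete $q$ from (6). Then $F\ge0=F(0)$ everywhere, since $F_A\ge0$ when $y\ge0$ and $F_B\ge0$ when $y\le0$. The starting point has norm $\sqrt2\rho\le D$. The coordinate $q$ served only to obtain $S(g+\sigma/\sqrt C)\le\frac{15}2\theta y$. If $\sigma\ge2\sqrt CG$, this follows from (7) and (8), because $3\|z\|\ge S(g+\sigma/\sqrt C)$. This proves the first case.

If $0<\sigma<2\sqrt CG$, apply the first case with $G'=\sigma/(2\sqrt C)$ in place of $G$. The corresponding $\Lambda_R$ is at most $2R/G'^2$, which gives $\Omega(\sigma D/\sqrt I)$. Finally, without noise all nodes coincide, so each step can be treated as its own round, with $S=0$. By (11), a step loses at most a fraction $10\theta^2$ of $\Phi$. Taking $\theta=1/(8\sqrt I)$ gives $\Omega(GD/\sqrt I)$. ∎

In particular, additional nodes give no worst-case speedup on unconstrained tasks until $\sigma$ is of order $\sqrt CG$.

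## IV. Optimal Routing in Deterministic Systems

By Theorem 2, the routing problem is to maximize $\sum_r\phi(n_r)$. Let $\pi(a)$ be the static policy of [1] that sends rate $a$ to $\lfloor\lambda/a\rfloor$ nodes and the remainder to one more node. Put $a^*=\min\{\lambda,\mu\}$.

**Theorem 3.** *For large $T$, the smallest worst-case error over all routing policies, step sizes and output weights is*
$$\Theta\left(\frac D{\sqrt T}\,\min\Big\{\frac H{a^*}+\frac{\sigma^2}\lambda,\ \ C\Big(\frac{G^2}{a^*}+\frac{\sigma^2}\lambda\Big)\Big\}^{1/2}\right),$$
*with absolute constants. The policy $\pi(a^*)$ with rule (4) attains it.*

*Proof.* Every policy has $R\le\mu T/C$ and $R\le\sum_rn_r\le\lambda T/C$. On $(0,\infty)$, the function $\phi$ is concave and nondecreasing, and $\phi(n)/n$ is nonincreasing. Therefore
$$\Lambda_R\le R\,\phi\Big(\frac{\lambda T}{CR}\Big)\le\frac{a^*T}C\phi\Big(\frac\lambda{a^*}\Big)=\frac T{H/a^*+\sigma^2/\lambda}+\frac T{C(G^2/a^*+\sigma^2/\lambda)}=:\Lambda^*.$$
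The policy $\pi(a^*)$ completes $a^*T/C+O(1)$ rounds. All but $O(1)$ of them have at least $\lfloor\lambda/a^*\rfloor\ge\lambda/(2a^*)$ participants. It thus achieves $\Lambda_R\ge\Lambda^*/2-O(1)$. Now apply both parts of Theorem 2. ∎

**Discussion:** Suppose instead that the step sizes $\alpha/\sqrt i$ are fixed in advance. Jensen's inequality gives $\gamma\ge a_1/\lambda$, while $\pi(a)$ has $\gamma\le2a/\lambda$. By Theorem 1, an order-optimal static policy is then $\pi(a)$ with
$$a=\lambda\,(D^2/\alpha^2+H)/\sigma^2,$$
clipped to $[\lambda/M,a^*]$. This has the form found in [1], with $H$ in place of $CGG_1$, and it spreads the data more widely as the noise grows. Theorem 3 shows that the benefit of spreading comes from holding the step sizes fixed. Once they are tuned, spreading gains at most a constant factor.

## V. Extension to Stochastic Systems

### A. Arrival Model

We now allow any arrival process that is independent of the values of the data, and we condition on its realization. Its rate is unknown and need not exist. The source packs points into batches of $C$ and acts at the epochs $l\tau$, for $l=1,2,\dots$. Let $N(l)$ be the number of complete batches generated by time $l\tau$.

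### B. Online Routing Policy

Write $\phi=\phi_1+\phi_2$ for the two terms in (2). Then $\phi_j(n)$ is proportional to $n/(n+\nu_j)$, where $\nu_1=\sigma^2/H$ and $\nu_2=\sigma^2/G^2$. Each term grows almost linearly up to
$$k_j=\min\{M,\lfloor\nu_j\rfloor+1\}$$
and then levels off. The policy simulates two virtual queues. Each receives all batches, and queue $j$ serves at most $k_j$ of them per epoch. The source releases the mean of the two cumulative services $X_1$ and $X_2$.

**Algorithm 1** The Two-Level Policy

1. Set $X_1(0)=X_2(0)=0$.
2. At epoch $l$, set $X_j(l)=\min\{X_j(l-1)+k_j,\ N(l)\}$ for $j=1,2$.
3. Send one batch to each of
$$\tilde n(l)=\Big\lceil\frac{X_1(l)+X_2(l)}2\Big\rceil-\Big\lceil\frac{X_1(l-1)+X_2(l-1)}2\Big\rceil$$
nodes, which run a round at full speed. If $\tilde n(l)=0$, no round is run.

The policy is feasible, since $\tilde n(l)\le M$ and at most $N(l)$ batches are released by epoch $l$.

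**Theorem 4.** *Fix any arrival sequence and any $T$. Suppose that some policy, possibly knowing the arrivals and $T$, achieves $\sum_r\phi(n'_r)=\Lambda'>0$ by time $T$. Then Algorithm 1 with rule (4) has error at most $16\min\{GD,D/\sqrt{\Lambda'}\}$ at time $T+\tau$.*

By Theorem 2(b), this is within an absolute constant of the other policy's worst-case error at time $T$, whatever step sizes that policy uses.

*Proof.* For $1\le n\le M$,
$$\tfrac12\min\{n,k_j\}\le\frac{\phi_j(n)}{\phi_j(1)}=\frac{n(1+\nu_j)}{n+\nu_j}\le2\min\{n,k_j\}.\tag{12}$$
For $n\le k_j$, this follows from $1\le n\le1+\nu_j$. For $n>k_j$, it follows from monotonicity and $1+\nu_j\le2k_j$.

Postpone each round of the other policy that starts in $[(l-1)\tau,l\tau)$ to epoch $l$. No two rounds receive the same epoch, and all finish by $T+\tau$. Let $n'(l)$ be the resulting participation counts, with $n'(l)=0$ at unused epochs. Let $E$ be the last epoch whose round would end by $T+\tau$.

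The partial sums of $\min\{n'(l),k_j\}$ grow by at most $k_j$ per epoch and never exceed $N(l)$. By induction, they are at most $X_j(l)$. So (12) gives
$$\Lambda'\le2\sum_j\phi_j(1)X_j(E).$$

Let $\chi_j(l)=X_j(l)-X_j(l-1)$. If $\tilde n(l)\ge1$, then
$$\chi_j(l)\le\min\{2\tilde n(l)+1,k_j\}\le3\min\{\tilde n(l),k_j\}.$$
If $\tilde n(l)=0$ and $\chi_j(l)>0$, then $X_1+X_2$ rises by exactly one, from odd to even. Match this epoch with the most recent epoch at which the sum turned from even to odd. The matching is injective, and the earlier epoch has $\tilde n\ge1$. Hence
$$X_j(E)\le4\sum_{l\le E}\min\{\tilde n(l),k_j\}.$$

By (12) again, $\Lambda'\le16\Lambda_R$, where $\Lambda_R$ is the value achieved by Algorithm 1 at time $T+\tau$. Theorem 2(a) completes the proof. ∎

## VI. Conclusion

We determined, up to absolute constants, how routing affects the worst-case error of local SGD on non-smooth convex tasks. Each round contributes a value $\phi(n)$ that depends only on its number of participants, and the best achievable error depends only on the sum of these values. This yields routing policies that are order-optimal for the error itself, under both known and unknown arrivals. Our lower bounds use high dimension and a step size shared by all nodes. Fixed dimension and node-dependent step sizes remain open.
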